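\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\UU}{\mathbb U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Strengthened Second-Order Maximum Principle for Control Systems
Driven by Mixed Fractional Brownian Motion with $H>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study control systems driven by a fractional Brownian motion with Hurst
parameter $H>1/2$ together with its underlying Brownian motion. The control
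enters the drift and both noise coefficients, and it takes values in an
arbitrary Borel set. For Lipschitz coefficients with two Lipschitz derivatives
in the state, and under a moment condition on the linearized optimal flow, we
prove a global maximum principle that contains no Malliavin derivative. It
consists of a constraint on the first adjoint process and of Peng's inequality
with an additional nonnegative term on the right-hand side. Under an
integrability condition, this term is absorbed by replacing Peng's second
adjoint process with the largest solution of a reflected matrix backward
equation. For a class of linear quadratic problems the resulting conditions are
necessary and sufficient, and an example shows that they are strictly stronger
than Peng's inequality.
\end{abstract}

\noindent\textbf{Keywords:} maximum principle, mixed fractional Brownian motion,
second-order adjoint, reflected backward equation, linear quadratic control

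\noindent\textbf{MSC Classification:} 60G22, 49K45, 93E20

\section{Introduction}

Fix $H\in(1/2,1)$ and $T>0$. An $m$-dimensional fractional Brownian motion $B^H$
has independent, continuous, centered Gaussian components with covariance
$\frac12(t^{2H}+s^{2H}-|t-s|^{2H})$. It can be written as
\[
B^H_j(t)=\int_0^tZ_H(t,s)\,dB_j(s),\qquad 1\le j\le m,
\]
with a deterministic kernel $Z_H$ and a standard Brownian motion $B$ that
generates the same filtration. As in \cite{HL}, the pair $(B,B^H)$ is called a
mixed fractional Brownian motion.

For Brownian noise, Peng \cite{Peng} proved the maximum principle with a
controlled diffusion and a nonconvex control domain by introducing a second
adjoint process. For purely fractional noise, Han, Hu and Song \cite{HHS} found
first-order conditions, and Sun \cite{Sun} allowed nonconvex domains. Buckdahn
and Jing \cite{BJ} and Zheng and Hu \cite{ZH} proved global principles with both
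kinds of noise when the fractional term is linear in the state. Horst and Zhang
\cite{HZ} treated an It\^o system with a deterministic rough driver and an affine
rough coefficient. Friz, Horst, Theodorakopoulos and Zhang \cite{FHTZ} recently
obtained Peng's inequality for nonlinear rough coefficients. In these two papers
the rough coefficient is not controlled. Their results cannot be transferred to
$(B,B^H)$ by freezing $B^H$, because $B^H$ determines $B$. Dynamic programming
for $(B,B^H)$ is studied in \cite{HHL}.

The starting point of this paper is the work of Han and Li \cite{HL} on the system
\[
dX=b(t,X,u)\,dt+\sigma(t,X,u)\,dB+\gamma(t,X,u)\circ dB^H
\]
with a convex control domain. Their main theorem is the first-order condition
\begin{equation}\label{HL}
\cH_u^*(t)+\sum_j\mathbb D^{H,j}_t\big[\gamma_u^{j*}(t)^\top p(t)\big]=0,
\end{equation}
where $\cH$ is the Hamiltonian, $p$ is the adjoint process and $\mathbb D^{H,j}$
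is a Malliavin derivative.

We allow any Borel control domain $U$. Theorem \ref{main} shows that
$\ip{p(t)}{\gamma^j(t,X^*(t),v)}$ does not depend on $v\in U$, and that
\[
\delta\cH(t,v)+\frac12\sum_j\ip{P(t)\delta\sigma^j(t,v)}{\delta\sigma^j(t,v)}
\ \ge\ \frac12\sum_j\cG_t\big(\delta\sigma^j(t,v)\big)\ \ge\ 0 .
\]
Here $\delta$ denotes the change caused by using $v$ in place of $u^*(t)$, and
$P$ is Peng's second adjoint process. For $\sigma=0$, a differential form of the
first assertion goes back to \cite{HHS}. The main new feature is the term $\cG$,
which comes from the interaction of the two noises. A spike variation of $\sigma$
displaces the state, and part of the resulting cost can be recovered later by
switching $\gamma$ rapidly. When $\cG$ is integrable, Theorem \ref{refl}
identifies it with the quadratic form of $P-\widehat P$, where $\widehat P$ is the
largest solution of a reflected backward equation. Theorem \ref{system} gives
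three cases in which this happens. For a linear quadratic class, Theorem \ref{LQ}
shows that the conditions are also sufficient. When $U$ is open and the data are
differentiable in $u$, the two terms of \eqref{HL} vanish separately.

These results hold under (H1)--(H4) below. Compared with \cite{HL}, we use second
derivatives in $x$, as in Peng's theorem, and no derivative in $u$. Malliavin
regularity of controls is replaced by the path regularity that defines the
fractional integral; Remark \ref{dense} relates the two classes. Assumption (H4)
asks for all moments of the linearized optimal flow and of its inverse. We verify
it in two cases, but not for all coefficients of linear growth.

Several ideas come from earlier work. Profit from the correlation of fractional
increments is known from arbitrage theory \cite{Rog,Che}, and the degeneracy of a
controlled rough coefficient was observed in \cite{DFG}. Constrained matrix
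inequalities and their extremal solutions occur in deterministic singular control
\cite{JS,CA}. Our estimates use greedy partitions \cite{CLL}, smoothing of the
driver \cite{MS}, and variation norms for spike variations \cite{FHTZ}.

Section 2 collects the estimates for mixed integrals. Section 3 proves the maximum
principle and constructs the reflected adjoint process. Section 4 treats the
linear quadratic case.

\section{Preliminaries}

Let $(\cF_t)$ be the augmented filtration of $B$, and let
$\E_t=\E[\,\cdot\mid\cF_t]$. We write $|\xi|_\nu$ for the $L^\nu(\Omega)$ norm.
The $\cF_t$-measurable variables with all moments finite form the space $\LL_t$,
and $\LL=\LL_T$. For a family of random variables, $\xi_\varepsilon=O(a_\varepsilon)$
means that $\xi_\varepsilon/a_\varepsilon$ is bounded in every $L^\nu$,
$\nu<\infty$. Similarly, $\xi_\varepsilon=o(a_\varepsilon)$ means that it tends to
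$0$ in every $L^\nu$. A family that is $O(1)$ and tends to $0$ in probability is
$o(1)$. For a symmetric matrix $A$ put $A[y]=\ip{Ay}{y}$. Symmetric matrices are
ordered as quadratic forms.

Fix exponents with
\[
1/H<\alpha<2<\beta,\qquad 1/\alpha+1/\beta>1 .
\]
Any $\beta\in(2,1/(1-H))$ can be used. Let $[z]_{\beta,I}$ be the
$\beta$-variation seminorm of a path $z$ on an interval $I$, and set
$\|z\|_I=\sup_I|z|+[z]_{\beta,I}$. This norm is submultiplicative. We omit $I$
when it is the whole interval of definition. We use three classical facts.

First, let $e$ be c\`adl\`ag with finite $\beta$-variation and $Z$ continuous with
finite $\alpha$-variation. By Young's theorem \cite{You}, the Riemann--Stieltjes
integral $\int e\circ dZ$ exists, is continuous with finite $\alpha$-variation,
and satisfies
\begin{equation}\label{young}
\begin{aligned}
\Big\|\int_s^\cdot(e-e(s))\circ dZ\Big\|_{[s,t]}&\le C[e]_{\beta,[s,t)}[Z]_{\alpha,[s,t]},\\
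\Big\|\int_s^\cdot e\circ dZ\Big\|_{[s,t]}&\le C\|e\|_{[s,t)}[Z]_{\alpha,[s,t]}.
\end{aligned}
\end{equation}
Second, L\'epingle's inequality \cite{Lep}, combined with the
Burkholder--Davis--Gundy inequality, gives
\begin{equation}\label{lep}
\big|\,\|M\|\,\big|_\nu\le C_\nu\big|\langle M\rangle_T^{1/2}\big|_\nu,\qquad \nu\ge2,
\end{equation}
for every continuous local martingale $M$ starting from $0$. Third,
$[B^H]_\alpha$ has Gaussian tails by Fernique's theorem. Hence
$[B^H]_\alpha^\alpha$ has all exponential moments, and scaling gives
$[B^H]_{\alpha,[s,t]}=O((t-s)^H)$.

Using \eqref{young} with a slightly larger $\beta$, and interpolating with the
supremum norm, we get
\begin{equation}\label{interp}
\|e\|=O(1),\quad \sup|e|=o(1)\quad\Longrightarrow\quad
\Big\|\int e\circ dB^H\Big\|=o(1).
\end{equation}
Young integrals against $B^H$ have zero quadratic variation, since $\alpha<2$.
Passing to the limit in left-point Riemann sums therefore gives the It\^o product
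rule for adapted processes of the form $dy=a\,dt+c\,dB+e\circ dB^H$. Only the $dB$
terms contribute to the bracket. One factor may also contain a c\`adl\`ag adapted
term of finite variation.

A \emph{good partition} is a sequence of stopping times
$0=\vartheta_0\le\vartheta_1\le\dots\le T$ such that $\inf\{i:\vartheta_i=T\}$ has
all exponential moments. Its \emph{cells} are the intervals
$[\vartheta_i,\vartheta_{i+1})$. The common refinement of two good partitions is good.

\begin{lemma}\label{gron}
Let $Z$ be continuous and adapted with $[Z]_\alpha\le[B^H]_\alpha$, and let
$\tau\in[s,T]$ be a stopping time. Let $y,h$ be continuous adapted processes of
finite $\beta$-variation such that
\[
y(t)=h(t)+\int_s^ta\,dr+\int_s^tc\,dB+\int_s^te\circ dZ,\qquad s\le t\le\tau .
\]
Let $\kappa$ be a constant and $\zeta\ge0$ a random variable. Suppose that
$|a|+|c|\le\kappa|y|$, and that $\|e\|_I\le\kappa\|y\|_I+\zeta$ for every interval
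$I\subset[s,\tau)$ contained in a cell of a given good partition. Then, for $\nu\ge1$,
\[
\big|\,\|y\|_{[s,\tau]}\big|_\nu\le C\,\big|\,\|h\|_{[s,\tau]}+\zeta\,\big|_{2\nu},
\]
where $C$ depends on $\nu$, $\kappa$ and the partition, but not on $s,\tau,Z$.
\end{lemma}

\begin{proof}
Let $F$ be the norm on the right, assumed finite. By stopping when
$\|y-y(s)\|_{[s,t]}$ reaches $R$, and letting $R\to\infty$ at the end, we may
assume $\|y\|_{[s,\tau]}\in L^{2\nu}$.

Fix $\delta\le1$. Consider the successive times at which either the elapsed time or
the $\alpha$-variation of $Z$, counted from the previous such time, reaches
$\delta$. By superadditivity there are at most
$T/\delta+\delta^{-\alpha}[B^H]_\alpha^\alpha$ of them. Add them to the partition
and restrict it to $[s,\tau]$. This gives intervals $I_i=[\tau_i,\tau_{i+1}]$,
$0\le i<N$, where $N$ has all exponential moments.

Put $Y_i=|\,\|y\|_{I_i}|_{2\nu}$ and $Y_{-1}=F$. By \eqref{young} and \eqref{lep},
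\[
Y_i\le Y_{i-1}+CF+C\kappa\delta^{1/2}Y_i .
\]
Choose $\delta$ with $C\kappa\delta^{1/2}\le1/2$. Then $Y_i\le C2^iF$. Since
$\|y\|_{[s,\tau]}\le\sum_i\|y\|_{I_i}1_{\{N>i\}}$, the Cauchy--Schwarz inequality
gives the bound $CF\sum_i2^i\,\mathbb P(N>i)^{1/(2\nu)}$. The series converges.
\end{proof}

\section{The Maximum Principle}

The state takes values in $\R^d$ and solves
\begin{equation}\label{state}
dX=b(t,X,u)\,dt+\sum_{j=1}^m\sigma^j(t,X,u)\,dB_j+\sum_{j=1}^m\gamma^j(t,X,u)\circ dB_j^H,
\qquad X(0)=x_0 .
\end{equation}
The cost to be minimized is
\[
J(u)=\E\Big[\int_0^Tf(t,X(t),u(t))\,dt+g(X(T))\Big].
\]
Let $U\subset\R^k$ be a nonempty Borel set. Let $\Pi$ be a linear map on $\R^k$;
it selects the part of the control on which $\gamma$ depends. The set $\UU$ of
admissible controls consists of the progressively measurable $U$-valued processes
$u$ such that $\sup_t|u(t)|_\nu<\infty$ for all $\nu$, and $\Pi u$ is c\`adl\`ag
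with $\|\Pi u\|\in\LL$. If $\gamma$ is not controlled, one can take $\Pi=0$, and
then no path regularity is required.

All data are Borel functions, and we assume the following.
\begin{enumerate}
\item[(H1)] Each $\varphi\in\{b,\sigma,\gamma\}$ is twice differentiable in $x$ and
satisfies $|\varphi|\le L(1+|x|+|u|)$. Uniformly in the other variables, $\varphi$
is Lipschitz in $(x,u)$ and $\varphi_x,\varphi_{xx}$ are Lipschitz in $x$.
\item[(H2)] For $\varphi\in\{\gamma,\gamma_x,\gamma_{xx}\}$,
\[
|\varphi(t,x,v)-\varphi(s,x,w)|\le L\big(|t-s|^{1/\beta}+|\Pi(v-w)|\big).
\]
\item[(H3)] The functions $f,g$ are $C^2$ in $x$, and $f$ is continuous in $(x,u)$.
They and their first two $x$-derivatives have polynomial growth in $(x,u)$,
uniformly in $t$.
\end{enumerate}
For $\varphi$ as in (H2) and any paths $x,u$ it follows that
\begin{equation}\label{comp}
[\varphi(\cdot,x,u)]_{\beta,I}\le C\big(|I|^{1/\beta}+[x]_{\beta,I}+[\Pi u]_{\beta,I}\big).
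\end{equation}

\begin{lemma}\label{wp}
Let $u\in\UU$, $s\in[0,T]$ and $\xi\in\LL_s$.

\emph{(a)} The equation in \eqref{state}, started from $\xi$ at time $s$, has a
unique continuous adapted solution $X$ of finite $\beta$-variation, and
\[
\big|\,\|X\|\,\big|_\nu\le C_\nu\Big(1+|\xi|_{2\nu}+\big|\,\|\Pi u\|\,\big|_{2\nu}
+\sup_t|u(t)|_{2\nu}\Big).
\]

\emph{(b)} Let $X'$ satisfy the same integral equation with an additional
continuous adapted term $h$. All these objects may depend on a parameter. If
$\|X\|+\|X'\|+\|\Pi u\|=O(1)$ and $\|h\|=o(1)$, then $\|X-X'\|=o(1)$.
\end{lemma}

\begin{proof}
We first prove the estimates, uniformly over drivers $Z$ as in Lemma \ref{gron}.
The bound in (a) follows from that lemma and \eqref{comp}, with the trivial partition,
\[
h=\xi+\int_s^\cdot b(r,0,u)\,dr+\int_s^\cdot\sigma(r,0,u)\,dB,\qquad
\zeta=C(1+\|\Pi u\|).
\]
For (b), put $y=X-X'$. Let $\tau\le T$ be the first time at which
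$\|X\|_{[s,t]}+\|X'\|_{[s,t]}+\|\Pi u\|_{[s,t]}$ exceeds $R$. We have
\[
\gamma(\cdot,X,u)-\gamma(\cdot,X',u)=\int_0^1\gamma_x(\cdot,X'+\lambda y,u)\,y\,d\lambda .
\]
By \eqref{comp}, its norm on $I\subset[s,\tau)$ is at most $C_R\|y\|_I$. Lemma
\ref{gron} gives $\|y\|_{[s,\tau]}=o(1)$ for fixed $R$, and
$\mathbb P(\tau<T)\le C/R$. This proves (b), and also uniqueness.

For existence, set $Z_n(t)=n\int_{t-1/n}^tB^H(r\vee0)\,dr$. This process is adapted
and $C^1$, and each of its variation seminorms on $[0,T]$ is bounded by that of
$B^H$. Interpolation with an exponent in $(1/H,\alpha)$ gives
$[Z_n-B^H]_\alpha=o(1)$. The equation driven by $Z_n$ is an It\^o equation with
Lipschitz coefficients after localizing $\dot Z_n$, so it has a solution $X_n$.
Now $X_{n'}$ satisfies the equation of $X_n$ up to
$h=\int\gamma(r,X_{n'},u)\circ d(Z_{n'}-Z_n)$, and $\|h\|=o(1)$ as $n,n'\to\infty$.
By (b), $(X_n)$ is Cauchy in $\|\cdot\|$. Its limit solves the equation by
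\eqref{young} and \eqref{lep}.
\end{proof}

Fix $u^*\in\UU$ with state $X^*$. Optimality is assumed only where it is stated. A
star means evaluation at $(t,X^*(t),u^*(t))$. Define matrix processes by
$\Phi(0)=\Psi(0)=\mathrm{Id}$ and
\begin{align*}
d\Phi&=b_x^*\Phi\,dt+\sum_j\sigma_x^{j*}\Phi\,dB_j+\sum_j\gamma_x^{j*}\Phi\circ dB_j^H,\\
d\Psi&=\Psi\Big(\sum_j(\sigma_x^{j*})^2-b_x^*\Big)dt-\sum_j\Psi\sigma_x^{j*}\,dB_j
-\sum_j\Psi\gamma_x^{j*}\circ dB_j^H .
\end{align*}
The proof of Lemma \ref{wp} solves these equations uniquely up to the time at which
$\|\gamma_x^*\|_{[0,t]}$ exceeds $R$, and hence on $[0,T]$. The product rule gives
$\Psi=\Phi^{-1}$. The last assumption concerns only the pair $(X^*,u^*)$.
\begin{enumerate}
\item[(H4)] $\|\Phi\|$ and $\|\Psi\|$ belong to $\LL$.
\end{enumerate}

\begin{lemma}\label{H4}
Assumption \emph{(H4)} holds in each of the following cases.

\emph{(i)} $\gamma_x$ depends only on $t$.

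\emph{(ii)} The processes $b^*,\sigma^*,\gamma^*$ are bounded, and
$[\Pi u^*]_{\beta,I}$ is bounded by a constant on the cells $I$ of some good
partition. The latter condition is automatic if $\Pi=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{gron} it suffices to bound $\|\gamma_x^*\|_I$ by a constant on the
cells of a good partition. In case (i) this follows from (H2).

In case (ii), let $M=\int\sigma^*dB$, kept constant after $T$. Put $\vartheta_0=0$
and $\vartheta_{i+1}=\inf\{t>\vartheta_i:[M]_{\beta,[\vartheta_i,t]}\ge1\}$. On
$\{\vartheta_i<\infty\}$, \eqref{lep} and Markov's inequality give
$\mathbb P(\vartheta_{i+1}-\vartheta_i\le h\mid\cF_{\vartheta_i})\le Ch$. Hence
$\E[e^{-\lambda(\vartheta_{i+1}-\vartheta_i)}\mid\cF_{\vartheta_i}]\le C/\lambda$, and
\[
\mathbb P(\vartheta_n\le T)\le e^{\lambda T}(C/\lambda)^n\qquad\text{for every }\lambda>0.
\]
So $(\vartheta_i\wedge T)$ is good. Refine it by the given partition, and then so
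that $[B^H]_{\alpha,I}\le\delta$ on every cell. On such a cell, \eqref{young} and
\eqref{comp} yield $[X^*]_{\beta,I}\le C+C\delta[X^*]_{\beta,I}$. For small $\delta$
this bounds $[X^*]_{\beta,I}$, and therefore $\|\gamma_x^*\|_I$.
\end{proof}

From now on (H1)--(H4) are in force. As in \cite{HHS,HL}, set
\[
p(t)=\Psi(t)^\top\E_t\Big[\Phi(T)^\top g_x(X^*(T))+\int_t^T\Phi^\top f_x^*\,dr\Big].
\]
Martingale representation and the product rule give processes $q_j$ such that
\begin{equation}\label{adj1}
-dp=\cH_x^*\,dt+\sum_j\gamma_x^{j*\top}p\circ dB_j^H-\sum_jq_j\,dB_j,\qquad
p(T)=g_x(X^*(T)),
\end{equation}
where
\[
\cH(t,x,u)=\ip{p(t)}{b(t,x,u)}+\sum_j\ip{q_j(t)}{\sigma^j(t,x,u)}+f(t,x,u).
\]
By (H4) and \eqref{lep}, $\|p\|$ and $\int_0^T|q|^2dt$ belong to $\LL$.

Let $\Gamma_j(t)$ be the Hessian of $x\mapsto\ip{p(t)}{\gamma^j(t,x,u^*(t))}$ at
$X^*(t)$. Define $P$ by requiring that $P(T)=g_{xx}(X^*(T))$ and that
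\begin{equation}\label{mart}
(\Phi^\top P\Phi)(t)+\int_0^t\Phi^\top\cH^*_{xx}\Phi\,dr
+\sum_j\int_0^t\Phi^\top\Gamma_j\Phi\circ dB_j^H\quad\text{is a martingale.}
\end{equation}
The terminal value of this martingale is in $\LL$. So $P$ is well defined,
symmetric and continuous, and $\|P\|\in\LL$. By the product rule, for suitable
processes $\Theta_j$,
\begin{equation}\label{adj2}
\begin{aligned}
-dP={}&\Big[b_x^{*\top}P+Pb_x^*+\sum_j\big(\sigma_x^{j*\top}P\sigma_x^{j*}
+\sigma_x^{j*\top}\Theta_j+\Theta_j\sigma_x^{j*}\big)+\cH_{xx}^*\Big]dt\\
&+\sum_j\big[\gamma_x^{j*\top}P+P\gamma_x^{j*}+\Gamma_j\big]\circ dB_j^H-\sum_j\Theta_j\,dB_j .
\end{aligned}
\end{equation}

We next enlarge the family of available variations. An \emph{elementary field} is a map
\[
W(t,x)=\gamma^j(t,x,v)-\gamma^j(t,x,w),\qquad 1\le j\le m,\quad v,w\in U .
\]
By (H1) and (H2), $W$, $W_x$ and $W_{xx}$ are bounded. A \emph{kick} at a
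deterministic time $s<T$ replaces the current state $x$ by $e^{\theta W}x$. Here
$\theta\in\LL_s$ is real, and $e^{\theta W}$ is the flow of $W(s,\cdot)$ at time
$\theta$. Several kicks may be applied successively at the same time.

\begin{lemma}\label{kick}
A trajectory produced by an admissible control and finitely many kicks has cost at
least $\inf_\UU J$.
\end{lemma}

\begin{proof}
We use induction on the number of kicks. Let $u$ be the control. Let the last kick
be given by $s$, $\theta$ and $W=\gamma^j(\cdot,\cdot,v)-\gamma^j(\cdot,\cdot,w)$,
and let $\xi\in\LL_s$ be the state just before it. It suffices to approximate the
cost by removing this kick and changing $u$ on $[s,T]$. By Lemma \ref{wp} and
truncation we may assume $|\theta|\le\kappa$ for a constant $\kappa>0$.

\emph{Step 1: the switching control.} Put $c=(2^{2H-1}-1)/\sqrt{2\pi}>0$. Define
$\eta$ by $nc\eta^H=\kappa$, and let $t_i=s+i\eta$ for $0\le i\le n$. Then
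$t_n\to s$ as $n\to\infty$, because $H<1$. Write $I_i=[t_i,t_{i+1}]$ and
$\Delta_i=B^H(t_{i+1})-B^H(t_i)$. Set $\chi_0=0$ and
\[
\chi_i=1\{\theta\Delta_{i-1}^j>0,\ i<n|\theta|/\kappa\},\qquad 1\le i<n .
\]
On $[t_i,t_{i+1})$ let $u_n=v$ if $\chi_i=1$ and $u_n=w$ otherwise. Outside
$[s,t_n)$ let $u_n=u$. Then $u_n\in\UU$ and $\|\Pi u_n\|=O(n^{1/\beta})$.

The vectors $\eta^{-H}\Delta_i$ have the law of an initial segment of a fixed
stationary Gaussian sequence $(G_i)$. Its covariances tend to zero, so it is
ergodic. Since $\E G_0^jG_1^j=2^{2H-1}-1$, we have
$\E[1_{\{\pm G_0^j>0\}}G_1]=\pm c\,\mathbf e_j$, where $\mathbf e_j$ is the $j$th
unit vector. The ergodic theorem, applied to each of the two signs, gives
\begin{equation}\label{erg}
\max_{l\le n}\Big|\sum_{i<l}\chi_i\Delta_i-a_l\mathbf e_j\Big|\to0\ \text{ in probability},
\qquad a_l=\operatorname{sgn}(\theta)\min(l\kappa/n,|\theta|).
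\end{equation}

\emph{Step 2: bounds.} Let $X$ start from $\xi$ at time $s$ under $u_n$. Lemma
\ref{wp} gives $\|X\|=O(n^{1/\beta})$. The control is constant on $[t_i,t_{i+1})$,
so \eqref{young} and \eqref{lep} give, uniformly in $i$,
\[
[X]_{\beta,I_i}=O(n^{1/\beta}\eta^{1/2})=O(n^{1/\beta-1/(2H)})=o(1).
\]
Let $\Sigma(t,x)=\gamma(t,x,v)-\gamma(t,x,w)$, a bounded matrix. Put
$S=\int_s^\cdot\chi\,\Sigma(r,X)\circ dB^H$, where $\chi=\chi_i$ on
$[t_i,t_{i+1})$. By \eqref{young}, \eqref{comp} and (H2), uniformly in $i$,
\[
[S]_{\beta,I_i}=O(1/n),\qquad
S(t_{i+1})-S(t_i)=\Sigma(s,X(t_i))\chi_i\Delta_i+o(1/n).
\]
In particular $\|S\|_{[s,t_n]}=O(1)$. On $[s,t_n]$ we have
\[
X=\xi+S+\int_s^\cdot b(r,X,u_n)\,dr+\int_s^\cdot\sigma(r,X,u_n)\,dB
+\int_s^\cdot\gamma(r,X,w)\circ dB^H .
\]
Lemma \ref{gron} now improves the bound to $\|X\|_{[s,t_n]}=O(1)$. As $t_n\to s$,
the last three integrals are $o(1)$ in the supremum norm. Therefore
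\begin{equation}\label{euler}
X(t_l)=\xi+\sum_{i<l}\Sigma(s,X(t_i))\chi_i\Delta_i+\rho_l,\qquad
\max_{l\le n}|\rho_l|\to0\ \text{ in probability}.
\end{equation}

\emph{Step 3: the limit.} The points $\bar x_l=e^{a_lW}\xi$ satisfy
\[
\Big|\bar x_l-\xi-\sum_{i<l}\Sigma(s,\bar x_i)\mathbf e_j(a_{i+1}-a_i)\Big|\le C/n,
\qquad \sum_i|\bar x_{i+1}-\bar x_i|\le C.
\]
By summation by parts and \eqref{erg}, they also satisfy a relation of the form
\eqref{euler}. Since $\sum_i|\Delta_i|=O(1)$, the discrete Gronwall inequality gives
$X(t_n)-e^{\theta W}\xi\to0$ in probability. By Step 2 this difference is $o(1)$.

The kicked trajectory also equals $e^{\theta W}\xi+o(1)$ at time $t_n$. By Lemma
\ref{wp}, applied with the control $u$, the two trajectories differ by $o(1)$ on
$[t_n,T]$. Both running costs on $[s,t_n]$ tend to zero. By (H3) the total costs
converge.
\end{proof}

Let $\cV$ be the linear span of the elementary fields. Let $\cV_s$ consist of the
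finite sums $V=\sum_{l=1}^n\theta_lW_l$ with $\theta_l\in\LL_s$ and $W_l$
elementary. To \emph{kick by $V$} at time $s$ means to apply the kicks
$e^{\theta_lW_l/2}$ in the order $1,\dots,n,n,\dots,1$, as in Strang splitting.
Taylor's formula shows that this sends $x$ to
\begin{equation}\label{strang}
x+V(s,x)+\tfrac12V_x(s,x)V(s,x)+\rho,\qquad |\rho|\le C|\theta|^3 .
\end{equation}
We write $V^*(s)=V(s,X^*(s))$ and $V_x^*(s)=V_x(s,X^*(s))$.

Now let $X$ solve the state equation on $[s,t]$ with a control $u\in\UU$ and
$X(s)\in\LL_s$. Put $y=X-X^*$ and $R_\varphi=\varphi(\cdot,X,u)-\varphi^*-\varphi_x^*y$.
The product rule and \eqref{adj1} give
\begin{equation}\label{dual}
\E\Big[\ip py\Big|_s^t+\int_s^t\big(f(r,X,u)-f^*\big)dr\Big]
=\E\Big[\int_s^tR_\cH\,dr+\sum_j\int_s^t\ip p{R_{\gamma^j}}\circ dB_j^H\Big].
\end{equation}
The It\^o integrals have mean zero by the moment bounds above. Define
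\[
\Lambda_t(y)=\ip{p(t)}y+\tfrac12P(t)[y].
\]

\begin{lemma}\label{expand}
Let $X$ use the control $u^*$ on $[s,T]$, with $y(s)=O(\varepsilon)$. The
deterministic times $s\le t$ may depend on $\varepsilon$. Put
$\bar y=\Phi\Psi(s)y(s)$. Then $\|y-\bar y\|_{[s,T]}=O(\varepsilon^2)$, and
\[
\E\Big[\Lambda_t(y(t))+\int_s^t\big(f(r,X,u^*)-f^*\big)dr\Big]
=\E\Lambda_s(y(s))+o(\varepsilon^2).
\]
Moreover, $g(X(T))-g(X^*(T))=\Lambda_T(y(T))+o(\varepsilon^2)$.
\end{lemma}

\begin{proof}
Lemma \ref{wp} gives $\|y\|=O(1)$. By Taylor's formula,
\begin{equation}\label{taylor}
R_\varphi=\int_0^1(1-\lambda)\,\varphi_{xx}(\cdot,X^*+\lambda y,u^*)[y]\,d\lambda .
\end{equation}
Thus $|R_b|+|R_\sigma|\le C|y|^2$. By \eqref{comp},
$\|R_\gamma\|_I\le\Xi\|y\|_I^2$ for all $I$, with $\Xi=O(1)$. The product rule for
$\Psi y$ gives
\begin{equation}\label{voc}
y-\bar y=\Phi\int_s^\cdot\Psi\Big[\Big(R_b-\sum_j\sigma_x^{j*}R_{\sigma^j}\Big)dr
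+\sum_jR_{\sigma^j}\,dB_j+\sum_jR_{\gamma^j}\circ dB_j^H\Big].
\end{equation}
Let $\tau=T\wedge\inf\{r\ge s:\|y\|_{[s,r]}\ge\varepsilon^{1/2}\}$. On $\{\tau>s\}$
we have $\|y\|^2_{[s,\tau]}\le\varepsilon$. So \eqref{voc} and (H4) give
$\|y\|_{[s,\tau]}=O(\varepsilon)$. By Markov's inequality, $\mathbb P(\tau<T)$ decays
faster than any power of $\varepsilon$. Together with $\|y\|=O(1)$, this yields
$\|y\|=O(\varepsilon)$. A second use of \eqref{voc} gives
$\|y-\bar y\|=O(\varepsilon^2)$.

By \eqref{taylor}, $\varepsilon^{-2}(R_\cH-\frac12\cH^*_{xx}[\bar y])$ tends to zero
in measure and is bounded in $L^{3/2}(dr\otimes d\mathbb P)$. Hence it tends to zero
in $L^1$. The process
$e=\varepsilon^{-2}(\ip p{R_{\gamma^j}}-\frac12\Gamma_j[\bar y])$ satisfies
$\|e\|=O(1)$ and $\sup|e|=O(\varepsilon)$, so \eqref{interp} applies to it. The
right-hand side of \eqref{dual} is therefore
\[
\frac12\E\Big[\int_s^t\cH^*_{xx}[\bar y]\,dr+\sum_j\int_s^t\Gamma_j[\bar y]\circ dB_j^H\Big]
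+o(\varepsilon^2).
\]
Since $\Psi(s)y(s)\in\LL_s$, \eqref{mart} shows that this equals
$\frac12\E\big(P(s)[y(s)]-P(t)[\bar y(t)]\big)+o(\varepsilon^2)$. Replacing $\bar y(t)$
by $y(t)$ costs $O(\varepsilon^3)$. The last assertion is Taylor's formula for $g$.
\end{proof}

We can now define the additional term. A \emph{plan after $t$} is a family
$\pi=(V_s)_{t<s<T}$, with $V_s\in\cV_s$, that vanishes outside a finite
deterministic set $s_1<\dots<s_n$. These plans form a vector space $\cP_t$. Put
\[
\cS_sV=P(s)V^*(s)+V_x^*(s)^\top p(s).
\]
For a vector $z$ and a plan $\pi$, set $z_0=z$ and
\begin{equation}\label{ell}
z_i=z_{i-1}+\Psi(s_i)V_{s_i}^*(s_i),\qquad
\ell(z,\pi)=-\sum_{i=1}^n\ip{\cS_{s_i}V_{s_i}}{\Phi(s_i)(z_{i-1}+z_i)} .
\end{equation}
For each $\omega$, $\ell$ is a quadratic form in the pair $(z,\pi)$, and it is
affine in $z$. For $\xi\in\LL_t$ define the \emph{gain}
\[
\cG_t(\xi)=\operatorname*{ess\,sup}_{\pi\in\cP_t}\E_t\,\ell(\Psi(t)\xi,\pi)\in[0,\infty].
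\]
It is nonnegative because $\pi=0$ is allowed. As the next proof shows,
$\frac12\cG_t(\xi)$ is the second-order saving that later kicks can achieve on a
deviation $\xi$ present at time $t$. Write
$\delta\varphi(t,v)=\varphi(t,X^*(t),v)-\varphi^*(t)$.

\begin{theorem}\label{main}
Assume \emph{(H1)--(H4)}, and let $u^*$ be optimal in $\UU$.

\emph{(a)} Almost surely,
\begin{equation}\label{first}
\ip{p(t)}{V^*(t)}=0\qquad\text{for all }t\in[0,T]\text{ and }V\in\cV .
\end{equation}

\emph{(b)} For all $t$ outside a Lebesgue null set, and every $U$-valued
$v\in\LL_t$, almost surely
\begin{equation}\label{second}
\delta\cH(t,v)+\frac12\sum_{j=1}^mP(t)[\delta\sigma^j(t,v)]
\ \ge\ \frac12\sum_{j=1}^m\cG_t\big(\delta\sigma^j(t,v)\big).
\end{equation}
\end{theorem}

\begin{proof}
(a) Let $t<T$, $A\in\cF_t$, and let $W$ be elementary. Keep $u^*$, and kick at time
$t$ with $\theta=\pm\varepsilon1_A$. Lemmas \ref{kick} and \ref{expand} give
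\[
0\le\pm\varepsilon\,\E\big[1_A\ip{p(t)}{W^*(t)}\big]+O(\varepsilon^2).
\]
So $\ip{p(t)}{W^*(t)}=0$ almost surely. Continuity in $(t,v,w)$ provides a common
null set.

(b) Let $U_0$ be a countable dense subset of $U$. For $v\in U_0$, the map
$r\mapsto\delta\cH(r,v)$ is integrable with values in $L^1(\Omega)$, and
$r\mapsto\delta\sigma(r,v)$ is bounded with values in $L^2(\Omega)$. By Lebesgue's
differentiation theorem for Bochner integrals, almost every $t<T$ satisfies, for all
$v\in U_0$,
\begin{equation}\label{leb}
\lim_{h\downarrow0}\frac1h\int_t^{t+h}\Big(|\delta\cH(r,v)-\delta\cH(t,v)|_1
+|\delta\sigma(r,v)-\delta\sigma(t,v)|_2^2\Big)dr=0 .
\end{equation}
Fix such a $t$, and fix $v\in U_0$, $A\in\cF_t$ and plans
$\pi^j=(V^j_s)\in\cP_t$, $1\le j\le m$. Let $s_1<\dots<s_n$ contain the times of all
these plans. For small $\varepsilon$ put
\[
t'=t+\varepsilon^2<s_1,\qquad I=[t,t'],\qquad \Delta_j=B_j(t')-B_j(t),\qquad
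z^j=\Psi(t)\delta\sigma^j(t,v).
\]
Let $u=v$ on $[t,t')\times A$ and $u=u^*$ elsewhere; this control is admissible. At
each time $s_i$, kick by $1_A\sum_j\Delta_jV^j_{s_i}\in\cV_{s_i}$. Let $X=X^*+y$ be
the resulting trajectory and $J^\varepsilon$ its cost. By Lemma \ref{kick},
$J^\varepsilon\ge J(u^*)$.

\emph{Step 1: the spike.} We have $y(t)=0$ and $\|X\|_I=O(1)$. On $I$, the drift,
It\^o and Young integrals in the equation for $y$ are $O(\varepsilon^2)$,
$O(\varepsilon)$ and $O(\varepsilon^{2H})$, respectively. Hence
$\|y\|_I=O(\varepsilon)$. By the Lipschitz property of $\sigma$ and \eqref{leb},
\begin{equation}\label{spike}
y(t')=1_A\sum_j\Delta_j\,\delta\sigma^j(t,v)+o(\varepsilon).
\end{equation}
By part (a),
\[
\ip p{R_{\gamma^j}}=\ip p{\gamma^j(\cdot,X,u)-\gamma^j(\cdot,X^*,u)-\gamma_x^{j*}y}.
\]
The norm of this process on $I$ is $O(\varepsilon)$ by \eqref{comp}. So its Young
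integral over $I$ is $O(\varepsilon^{1+2H})=o(\varepsilon^2)$.

On $[t,t')$ we also have $|R_\cH-1_A\delta\cH(r,v)|\le(C|q|+O(1))|y|$, uniformly in
$r$, and
\[
\E\int_I|q||y|\,dr\le C\varepsilon^2\Big(\E\int_I|q|^2dr\Big)^{1/2}=o(\varepsilon^2).
\]
Denote the left-hand side of \eqref{second} by $\mathcal K(t,v)$. Then \eqref{dual},
\eqref{leb}, \eqref{spike} and the continuity of $P$ give
\begin{equation}\label{step1}
\E\Big[\Lambda_{t'}(y(t'))+\int_I\big(f(r,X,u)-f^*\big)dr\Big]
=\varepsilon^2\,\E[1_A\mathcal K(t,v)]+o(\varepsilon^2).
\end{equation}

\emph{Step 2: the kicks.} Suppose that the deviation just before a time $s$ is
$y^-=O(\varepsilon)$, and that we kick by a field $V$ with coefficients
$O(\varepsilon)$. By \eqref{strang} the new deviation is
\[
y^+=y^-+V^*+V_x^*\big(y^-+\tfrac12V^*\big)+O(\varepsilon^3).
\]
Since $\ip{p(s)}{V^*(s)}=0$,
\begin{equation}\label{jump}
\Lambda_s(y^+)-\Lambda_s(y^-)=\tfrac12\ip{\cS_sV}{2y^-+V^*(s)}+O(\varepsilon^3).
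\end{equation}
Let $z^j_i$ be the sequence \eqref{ell} associated with $(z^j,\pi^j)$. By
\eqref{spike}, Lemma \ref{expand} and induction on $i$,
\[
y(s_i-)=1_A\sum_j\Delta_j\Phi(s_i)z^j_{i-1}+o(\varepsilon).
\]
So the jumps \eqref{jump} add up to
\[
-\tfrac121_A\,\ell\Big(\sum_j\Delta_jz^j,\sum_j\Delta_j\pi^j\Big)+o(\varepsilon^2)
=-\tfrac121_A\sum_{j,l}\Delta_j\Delta_lF_{jl}+o(\varepsilon^2).
\]
Here the variables $F_{jl}\in\LL$ are obtained by polarizing $\ell$. They do not
depend on $\varepsilon$, and $F_{jj}=\ell(z^j,\pi^j)$. Apply Lemma \ref{expand} on
$[t',s_1],\dots,[s_n,T]$ and add \eqref{step1}. This gives
\begin{equation}\label{total}
0\le\frac{J^\varepsilon-J(u^*)}{\varepsilon^2}
=\E\Big[1_A\Big(\mathcal K(t,v)-\frac12\sum_{j,l}\frac{\Delta_j\Delta_l}{\varepsilon^2}F_{jl}\Big)\Big]+o(1).
\end{equation}

\emph{Step 3: the limit.} The variable
$\mu=\varepsilon^{-2}\Delta_j\Delta_l-1_{\{j=l\}}$ is bounded in $L^2$, is
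$\cF_{t'}$-measurable, and satisfies $\E_t\mu=0$. For $F\in L^2$ it follows that
$\E[\mu F]=\E[\mu(\E_{t'}F-\E_tF)]\to0$. Let $\varepsilon\to0$ in \eqref{total}.
Since $A$ is arbitrary,
\[
\mathcal K(t,v)\ge\frac12\sum_j\E_t\,\ell\big(\Psi(t)\delta\sigma^j(t,v),\pi^j\big)
\qquad\text{a.s.}
\]
The map $z\mapsto\E_t\ell(z,\pi^j)$ is affine with $\cF_t$-measurable coefficients,
so both sides are continuous in $v$. The inequality therefore holds for all $v\in U$
outside one null set, and we may substitute a random $v\in\LL_t$. Taking the
essential supremum over each $\pi^j$ separately proves \eqref{second}.
\end{proof}

\begin{remark}\label{recover}
Since $\cG\ge0$, Theorem \ref{main} contains Peng's inequality
$\mathcal K(t,v)\ge0$. Suppose that $U$ is open and the data are differentiable in
$u$. Differentiating at $v=u^*(t)$ gives
\[
\gamma_u^{j*}(t)^\top p(t)=0\quad(1\le j\le m),\qquad \cH_u^*(t)=0 .
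\]
Thus \eqref{HL} holds, and each of its terms is zero.
\end{remark}

\begin{remark}\label{dense}
Let $U$ be convex and $\Pi=\mathrm{Id}$. Then $\inf_\UU J$ equals the infimum over
adapted step controls whose values are smooth functions, bounded with all their
derivatives, of finitely many values of $B^H$. Such controls are admissible in
\cite{HL}. So any $u^*\in\UU$ that is optimal in the sense of \cite{HL} is optimal
in $\UU$.

To prove the claim, let $u\in\UU$ have state $X$. Let $u_n$ freeze $u$ at the left
endpoints of $n$ equal intervals $I_i$. The process
$e_n=\gamma(\cdot,X,u)-\gamma(\cdot,X,u_n)$ vanishes at these endpoints. With
$\beta'=\beta/(\beta-1)$, \eqref{young}, \eqref{comp} and H\"older's inequality give
\[
\Big\|\int e_n\circ dB^H\Big\|\le C(1+\|X\|+\|u\|)
\Big(\sum_i[B^H]_{\alpha,I_i}^{\beta'}\Big)^{1/\beta'}=O(n^{1-1/\beta-H})=o(1).
\]
The corresponding drift and It\^o errors are $o(1)$ by dominated convergence. Hence
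$J(u_n)\to J(u)$ by Lemma \ref{wp}(b). On a fixed grid, $J$ is continuous in the
values of the control, by \eqref{interp} and Lemma \ref{wp}(b). Finally, approximate
each value by a finite sum $\sum v_l1_{A_l}$ with $v_l\in U$, and approximate the
indicators by smooth nonnegative cylindrical weights that sum to one.
\end{remark}

We now describe the gain by an adjoint equation. A \emph{reflected adjoint} on
$[t_0,T]$ is a process
\[
\widehat P=P-\Psi^\top D\Psi,
\]
where $D$ is c\`adl\`ag and symmetric, $D(T)=0$, $D[z]$ is a supermartingale for
every $z\in\R^d$, and almost surely
\begin{equation}\label{constraint}
\widehat P(t)V^*(t)+V_x^*(t)^\top p(t)=0\qquad\text{for all }t\in[t_0,T),\ V\in\cV .
\end{equation}
In particular $D\ge0$, so $\widehat P\le P$.

The name is explained as follows. The Doob--Meyer decomposition and polarization
give $D=M-A$, where $M$ is a continuous local martingale and $A$ is predictable and
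nondecreasing in the matrix order. Put $dK=\Psi^\top dA\,\Psi$. By the product rule,
$\widehat P$ solves \eqref{adj2}, with other integrands $\widehat\Theta_j$ and with
the extra term $-dK$ on the right-hand side. The nondecreasing process $K$ enforces
\eqref{constraint}. The next theorem does not use optimality.

\begin{theorem}\label{refl}
Assume \emph{(H1)--(H4)} and let $t_0\in[0,T)$. A reflected adjoint on $[t_0,T]$
exists if and only if
\begin{equation}\label{finite}
\E\,\cG_{t_0}(\Phi(t_0)z)<\infty\qquad\text{for every }z\in\R^d .
\end{equation}
In that case there is a largest one, $\widehat P$, and
\begin{equation}\label{ident}
\cG_t(\xi)=\big(P(t)-\widehat P(t)\big)[\xi]\qquad\text{for }t\in[t_0,T],\ \xi\in\LL_t .
\end{equation}
\end{theorem}

\begin{proof}
Write $D_t(z)=\cG_t(\Phi(t)z)=\operatorname*{ess\,sup}_{\pi\in\cP_t}\E_t\ell(z,\pi)$.

\emph{Step 1: comparison.} Let $P-\Psi^\top D'\Psi$ be a reflected adjoint. By
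\eqref{constraint}, $\cS_sV=(\Psi^\top D'\Psi)(s)V^*(s)$. For $t\ge t_0$, $z\in\R^d$
and $\pi\in\cP_t$, formula \eqref{ell} becomes
\[
\ell(z,\pi)=\sum_i\big(D'(s_i)[z_{i-1}]-D'(s_i)[z_i]\big).
\]
Put $s_0=t$. As $D'\ge0$ and $z_{i-1}$ is $\cF_{s_{i-1}}$-measurable, the
supermartingale property and truncation of $z_{i-1}$ give
\[
\E_{s_{i-1}}D'(s_i)[z_{i-1}]\le D'(s_{i-1})[z_{i-1}].
\]
Each summand of $\ell$ is integrable, so by induction all these terms are
integrable. Summation yields $\E_t\ell(z,\pi)\le D'(t)[z]$. Thus
$D_t(z)\le D'(t)[z]$, and \eqref{finite} is necessary.

\emph{Step 2: the supermartingale property.} Two plans in $\cP_t$ can be pasted
along an event of $\cF_t$. So the family defining $D_t(z)$ is directed upward. For
$s\le t$ we have $\cP_t\subset\cP_s$, and monotone convergence gives
\begin{equation}\label{snell}
\E_sD_t(z)\le D_s(z),\qquad \E D_t(z)=\sup_{\pi\in\cP_t}\E\,\ell(z,\pi).
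\end{equation}
Since $\cP_t=\bigcup_{r>t}\cP_r$, this expectation is right-continuous in $t$.
Assume \eqref{finite}. Then $D_\cdot(z)$ is a nonnegative supermartingale on
$[t_0,T]$ with a c\`adl\`ag version, and $D_T(z)=0$.

\emph{Step 3: the quadratic form.} We have
\[
\ell(z+z',\pi+\pi')+\ell(z-z',\pi-\pi')=2\ell(z,\pi)+2\ell(z',\pi'),
\]
and $(\pi,\pi')\mapsto(\pi+\pi',\pi-\pi')$ is a bijection of $\cP_t^2$. Hence $D_t$
satisfies the parallelogram law. Polarization gives a c\`adl\`ag symmetric matrix
process $D$ with $D_t(z)=D(t)[z]$ almost surely for $z\in\mathbb Q^d$.

For every plan, the affine function $z\mapsto\E_t\ell(z,\pi)$ lies below $D(t)[z]$
on $\mathbb Q^d$, and hence on $\R^d$. Choose countably many plans that realize the
essential supremum at all rational $z$. The supremum of their affine functions is
finite and convex, hence continuous. It therefore equals $D(t)[z]$ for all
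$z\in\R^d$. Substituting $z=\Psi(t)\xi$ proves \eqref{ident} for
$\widehat P=P-\Psi^\top D\Psi$.

\emph{Step 4: the constraint.} Let $t\in[t_0,T)$, $V\in\cV$, $\xi\in\mathbb Q^d$ and
$\pi\in\cP_t$. Put $z=\Psi(t)\xi$. Insert $V$ into $\pi$ at a time $s>t$ that
precedes all its entries. The new plan $\pi'$ satisfies
\[
\ell(z,\pi')=-\ip{\cS_sV}{2\Phi(s)z+V^*(s)}+\ell\big(z+\Psi(s)V^*(s),\pi\big).
\]
The right-hand side converges in $L^1$ as $s\downarrow t$. Take $\E_t$, pass to the
limit, and then take the supremum over $\pi$. We obtain
\[
\cG_t(\xi)\ge-\ip{\cS_tV}{2\xi+V^*(t)}+\cG_t\big(\xi+V^*(t)\big).
\]
By \eqref{ident}, this says that
\[
\ip{\widehat P(t)V^*(t)+V_x^*(t)^\top p(t)}{2\xi+V^*(t)}\ge0
\qquad\text{for all }\xi\in\mathbb Q^d .
\]
So the first factor vanishes. Right-continuity in $t$ and (H2) provide a common null
set. Thus $\widehat P$ is a reflected adjoint, and by Step 1 it is the largest.
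\end{proof}

The two theorems combine into a system of conditions for the optimal pair.

\begin{theorem}\label{system}
Assume \emph{(H1)--(H4)}, and let $u^*$ be optimal in $\UU$. Suppose that
\eqref{finite} holds for every $t_0\in(0,T)$. Let $(p,q)$ be as in \eqref{adj1}, and
let $\widehat P$ be the largest reflected adjoint on $(0,T]$. Then, for almost every
$t$, almost surely,
\begin{equation}\label{final}
\left\{
\begin{aligned}
&\ip{p(t)}{V^*(t)}=0 &&\text{for all }V\in\cV,\\
&\widehat P(t)V^*(t)+V_x^*(t)^\top p(t)=0 &&\text{for all }V\in\cV,\\
&\delta\cH(t,v)+\tfrac12\textstyle\sum_j\widehat P(t)[\delta\sigma^j(t,v)]\ge0
&&\text{for all }v\in U .
\end{aligned}
\right.
\end{equation}
The hypothesis on \eqref{finite} is satisfied in each of the following cases.

\emph{(i)} $\gamma$ does not depend on $u$. In this case $\widehat P=P$.

\emph{(ii)} $\gamma_x$ depends only on $t$, $\cH_{xx}^*\ge0$ and $g_{xx}(X^*(T))\ge0$.

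\emph{(iii)} There are $v_1,\dots,v_n\in U$ and $c>0$ such that
$\sum_{l,j}\delta\sigma^j(t,v_l)\delta\sigma^j(t,v_l)^\top\ge c\,\mathrm{Id}$
for almost every $(t,\omega)$.
\end{theorem}

\begin{proof}
By \eqref{ident}, the largest reflected adjoints on the intervals $[t_0,T]$ are
consistent. The system \eqref{final} follows from Theorems \ref{main} and \ref{refl}
and continuity in $v$.

In case (i), $\cV=\{0\}$ and $\cG=0$. In case (ii), $\Gamma_j=0$ and $V_x=0$. By
\eqref{mart}, $D=1_{[0,T)}\Phi^\top P\Phi$ is a nonnegative matrix supermartingale.
It defines a reflected adjoint, equal to $0$ on $[0,T)$, so Theorem \ref{refl}
gives \eqref{finite}.

In case (iii), choose $t<t_0$ such that \eqref{second} and the lower bound hold at
$t$, and $q(t)\in L^2$. By \eqref{second} there is $\zeta\in L^{3/2}$ with
$\cG_t(\delta\sigma^j(t,v_l))\le\zeta$ for all $j,l$. For $\pi\in\cP_t$ and
$\lambda\in\R$ we can write
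\[
\E_t\,\ell(\Psi(t)\xi,\lambda\pi)=2\lambda\ip a\xi-\lambda^2a_0
\]
with $a,a_0\in\LL_t$. For $\xi=\delta\sigma^j(t,v_l)$ this is at most $\zeta$ for
every $\lambda$. Hence $a_0\ge0$ and $\ip a{\delta\sigma^j(t,v_l)}^2\le a_0\zeta$.
Summing over $j,l$ gives $|a|^2\le Ca_0\zeta$. It follows that
$2\ip a\xi-a_0\le C\zeta|\xi|^2$ for all $\xi$, and so $\cG_t(\xi)\le C\zeta|\xi|^2$.
Thus \eqref{finite} holds at $t$, and by \eqref{snell} it holds at $t_0$.
\end{proof}

\begin{remark}
As observed in \cite{HL}, a Brownian motion independent of $B^H$ is covered by
increasing $m$ and adding zero columns to $\sigma$ and $\gamma$.
\end{remark}

\section{Linear quadratic case}

Consider the state equation and cost
\begin{align*}
dX&=A(t)X\,dt+\sum_j\sigma^j(t,u)\,dB_j+\sum_j\gamma^j(t,u)\circ dB_j^H,\qquad X(0)=x_0,\\
J(u)&=\E\Big[\int_0^T\Big(\tfrac12Q(t)[X]+f_0(t,u)\Big)dt+\tfrac12G[X(T)]\Big].
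\end{align*}
Here $A,Q,G$ are deterministic and bounded, $Q\ge0$, $G\ge0$, and (H1)--(H3) hold.
No convexity is required of $U$ or of $f_0$.

Assumption (H4) holds by Lemma \ref{H4}. The processes $\Phi$ and $P$ and the fields
$V(t)$ are deterministic and do not depend on $u^*$. The argument for case (ii) of
Theorem \ref{system} does not use optimality, so the largest reflected adjoint
$\widehat P$ exists on $[0,T]$. Its expectation is also a reflected adjoint. Hence
$\E\widehat P\le\widehat P$, which forces $\widehat P$ to be deterministic. It is
the largest deterministic c\`adl\`ag solution of
\begin{equation}\label{lmi}
\begin{gathered}
dK:=d\widehat P+(A^\top\widehat P+\widehat PA+Q)\,dt\ge0,\qquad \widehat P(T)=G,\\
\widehat P(t)V(t)=0\quad\text{for }t<T,\ V\in\cV .
\end{gathered}
\end{equation}

\begin{theorem}\label{LQ}
For this problem, a control $u^*\in\UU$ is optimal if and only if it satisfies
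\eqref{final}.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{system}. Conversely, assume \eqref{final}. By continuity,
\eqref{first} holds for all $t$. Let $u\in\UU$ have state $X^*+y$, and evaluate
$\delta\cH,\delta\sigma,\delta\gamma$ at $(t,u(t))$. The Young integrals in
\eqref{dual} vanish by \eqref{first}. Therefore
\[
J(u)-J(u^*)=\E\int_0^T\Big(\delta\cH+\tfrac12Q[y]\Big)dt+\tfrac12\E\,G[y(T)].
\]
Apply the product rule to $\widehat P[y]$. Its Young integrals vanish because
$\widehat P\,\delta\gamma^j=0$ on $[0,T)$. By \eqref{lmi},
\[
\E\,G[y(T)]=\E\int_0^T\Big(\sum_j\widehat P[\delta\sigma^j]-Q[y]\Big)dt
+\E\int_{(0,T]}\ip{dK\,y}y .
\]
Combining the two identities gives
\[
J(u)-J(u^*)=\E\int_0^T\Big(\delta\cH+\frac12\sum_j\widehat P[\delta\sigma^j]\Big)dt
+\frac12\E\int_{(0,T]}\ip{dK\,y}y\ \ge\ 0 .\qedhere
\]
\end{proof}

The theorem fails if $\widehat P$ is replaced by $P$ in the Hamiltonian inequality.

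\begin{example}
Let $U\subset\R$ contain $0$ and at least one other point. Let $c\ne0$, and let
$\lambda$ be a bounded Borel function. Consider
\[
dX_1=X_2\,dt+u\,dB,\qquad dX_2=c\,u\circ dB^H,\qquad X(0)=0,
\]
\[
J(u)=\frac12\E\int_0^T\big(X_1^2+X_2^2-\lambda(t)u^2\big)dt .
\]
For $u^*=0$ we have $X^*=0$ and $p=q=0$. So \eqref{HL} and \eqref{first} hold for
every $\lambda$. Since $P_{11}(t)=T-t$, Peng's inequality reads $\lambda(t)\le T-t$.

The constraint in \eqref{lmi} forces $\widehat P=\operatorname{diag}(a,0)$ with
$a(T)=0$. The inequality in \eqref{lmi} becomes
\[
\begin{pmatrix}da+dt&a\,dt\\a\,dt&dt\end{pmatrix}\ge0,
\qquad\text{that is,}\qquad da\ge(a^2-1)\,dt .
\]
The function $\bar a(t)=\tanh(T-t)$ gives equality. For any solution $a$, the
function $(a-\bar a)\exp\big(-\int_0^\cdot(a+\bar a)\,dr\big)$ is nondecreasing and
vanishes at $T$. Hence $a\le\bar a$, and $\widehat P_{11}=\bar a$. By Theorem \ref{LQ},
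\[
u^*=0\text{ is optimal}\quad\Longleftrightarrow\quad
\lambda(t)\le\tanh(T-t)\ \text{ for almost every }t .
\]
For $\lambda(t)=T-t$, the zero control satisfies \eqref{HL}, \eqref{first} and Peng's
inequality, but Theorem \ref{main} excludes it. The exact threshold depends neither
on $H\in(1/2,1)$ nor on $c\neq0$.
\end{example}

\begin{remark}
Theorem \ref{main} also applies to the scalar problem of \cite[Section 4]{HL}:
\begin{gather*}
dX=(AX+\tilde Au)\,dt+(MX+\tilde Mu)\,dB+(NX+\tilde Nu)\circ dB^H,\\
J(u)=\frac12\E\Big[\int_0^T(QX^2+Ru^2)\,dt+GX(T)^2\Big],\qquad U=\R .
\end{gather*}
Assume that the coefficients are deterministic and bounded, that $N,\tilde N$ are
$1/\beta$-H\"older, and that $R>0$ and $G>0$. If $\tilde N$ never vanishes and
$x_0\ne0$, then there is no optimal control in $\UU$. Indeed, \eqref{first} would give
$p\equiv0$, and hence $q=0$. Remark \ref{recover} would then give $u^*=0$ almost
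everywhere. But then $p(T)=G\Phi(T)x_0\ne0$, a contradiction. By Remark \ref{dense},
no element of $\UU$ can be the optimal control asserted in \cite[Theorem 4]{HL} for
these data.
\end{remark}

\end{document}
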